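# The Uncertainty Principle for Linear Recurrent Neural Networks under Arbitrary Readouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear recurrence with $S$ states and a linear readout recovers at most a fraction $S/K$ of the variance of a white-noise input seen $K$ steps earlier. We ask whether a nonlinear readout can do better when the noise is not Gaussian. We answer this for i.i.d. inputs whose law has no gaps, with atoms and heavy tails allowed. When $\theta=S/K$ is small and $S$ is large, the best recurrence with the best measurable readout is worth one observation of the input in Gaussian noise, at signal-to-noise ratio $\theta$. It follows that the optimal fraction is asymptotic to $\theta$ if and only if $\mathbb P(|u|>t)=o(t^{-4}\log t)$. For tail exponents $\beta\in(2,4)$ it is much larger: an explicit constant times $(\theta/\log(1/\theta))^{\beta/2-1}$.

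## 1 Introduction

State-space models compress the past of a sequence through a linear recurrence
$$x_n=Ax_{n-1}+Bu_n,\qquad x_n\in\mathbb R^S. \tag{1}$$
François, Orvieto and Bach (2025) measure the quality of this compression on the shift-$K$ task, where the desired output is $u_{n-K}$. For white noise of unit variance, they prove that every linear readout has loss at least $1-S/(K+1)$. They also build a filter whose gain over the trivial loss $1$ has the same order. They interpret this as an uncertainty principle: a distant input can only be recalled mixed with about $K/S$ others.

In a deep model, however, the state is passed to a nonlinear network. This changes nothing for Gaussian inputs, since the conditional mean is then linear. For other white noises it can change everything. If the inputs lie in a finite alphabet and $a>0$ is small, the single number $\sum_j a^ju_{n-j}$ determines the whole past. Sparse inputs can also be decoded beyond lag $S$ (Ganguli and Sompolinsky, 2010). Is the uncertainty principle then a property of the recurrence, or only of the linear readout?

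**Contributions.**

1. We prove a lower bound on the loss of every stable recurrence with every measurable readout. The state is noiseless and is known to infinite precision. The bound covers uniform, Laplace, Student, rectified Gaussian and Bernoulli–Gaussian inputs, among others.
2. We match this bound with one linear filter followed by one scalar nonlinearity.
3. Within this class of inputs, we determine exactly when nonlinear readouts help at leading order. For power-law tails of exponent between $2$ and $4$, we compute the optimal recall with its constant.

The principle that survives nonlinear readouts is the following.

> *For recalling an input at lag $K\gg S$, the whole state is worth at most one look at that input through Gaussian noise of variance about $K/S$.*

## 2 Notation and Main Results

**Loss and recall.** Let $(u_n)_{n\in\mathbb Z}$ be i.i.d. with law $\mu$, of mean $0$ and variance $1$. In Eq. (1), $B\in\mathbb R^S$ is arbitrary and $A$ is any real matrix of spectral radius less than $1$. This includes diagonal complex recurrences whose $S$ modes are closed under conjugation. The stationary state is
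$$x_0=\sum_{j\ge0}u_{-j}v_j,\qquad v_j=A^jB.$$
The optimal loss and the optimal *recall* are
$$\mathcal L_\mu(S,K)=\inf_{A,B,\varphi}\mathbb E\big(u_{-K}-\varphi(x_0)\big)^2,\qquad F_\mu(S,K)=1-\mathcal L_\mu(S,K),$$
where $\varphi$ ranges over measurable functions. Thus $F_\mu(S,K)$ is the supremum over $A,B$ of $\mathbb E(\mathbb E[u_{-K}\mid x_0])^2$.

**The scalar channel.** For independent $u\sim\mu$ and $g\sim\mathcal N(0,1)$, let
$$G_\mu(s)=\mathbb E\big(\mathbb E[u\mid \sqrt s\,u+g]\big)^2 .$$
This function is nondecreasing, and linear estimation gives $G_\mu(s)\ge s/(1+s)$.

**Input laws.** We call $\mu$ *gapless* if there are compact intervals $I$, with $\mu(I)$ arbitrarily close to $1$, on each of which $\mu$ dominates a positive multiple of Lebesgue measure. A density that is continuous and positive on an open interval, and zero elsewhere, is gapless. So is its mixture with any law carried by that interval. So is the image of a Gaussian variable under a locally Lipschitz map.

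**Overview.** Section 4 bounds $F_\mu(S,K)$ from above, and Section 5 from below, by essentially $G_\mu(S/K)$. To state the outcome, we write $F_\mu\simeq h(\theta)$ when the lower and upper limits of $F_\mu(S,K)$, as $S,K\to\infty$ with $S/K\to\theta$, are both equivalent to $h(\theta)$ as $\theta\to0$.

**Theorem 1 (optimal recall).** *Let $\mu$ be gapless.*

*(i) We have $F_\mu\simeq\theta$ if and only if*
$$\mathbb P(|u|>t)=o(t^{-4}\log t)\qquad(t\to\infty). \tag{2}$$
*Under this condition, $F_\mu(S,K)\le(1+o(1))S/K$ as $S/K\to0$, uniformly in $S\ge1$.*

*(ii) If $\mathbb P(|u|>t)\sim c_\mu t^{-\beta}$ with $c_\mu>0$ and $2<\beta<4$, then*
$$F_\mu\simeq\frac{c_\mu\beta}{\beta-2}\left(\frac{\theta}{\beta\log(1/\theta)}\right)^{\beta/2-1}.$$

A finite fourth moment implies (2). Hence for Bernoulli–Gaussian inputs of any fixed sparsity, no decoder improves even the constant in $S/K$ at long range. In contrast, normalized Student inputs with three degrees of freedom give $F_\mu\simeq\frac4\pi\sqrt{\theta/(3\log(1/\theta))}$.

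## 3 Related Works

**Linear readouts.** Jaeger (2002) showed that linear recall sums to at most $S$ over all lags, and that it decreases with the lag in a linear network. Dambre et al. (2012) extended the capacity bound to nonlinear targets. Bounds at a single lag were obtained through rational approximation by François et al. (2025) and Baratchart et al. (2026). All these arguments use that the outputs lie in a space of dimension $S$, which fails for a nonlinear readout.

**Nonlinear readouts.** Ganguli and Sompolinsky (2010) and Charles et al. (2014) apply compressed sensing to particular random recurrences. Orvieto et al. (2024) prove universality of linear recurrences followed by a multilayer perceptron. Known limits for general decoders rely on noise injected in the state (Ganguli et al., 2008) or on a finite number of bits (Jelassi et al., 2024). We assume neither.

**Linear measurements of i.i.d. signals.** The closest result is due to Gribonval, Cevher and Davies (2012), who identified the role of the fourth moment. When it is finite, they show that least squares beats an oracle sparse decoder for Gaussian measurement matrices at low sampling rates. The Bayes error is known for Gaussian matrices (Barbier et al., 2019), and Wu and Verdú (2012) study optimal thresholds for exact and stable recovery. Approximate linearity of conditional means for *most* projections goes back to Hall and Li (1993).

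Our lower bound holds simultaneously for all decoders and all measurement matrices of the form $(A^jB)_{j\ge0}$, however ill-conditioned. To our knowledge, this bound, the criterion (2) and the rate in Theorem 1(ii) are new.

**Tools.** The proof borrows local Gaussian approximation of experiments (Le Cam, 1986), translation of product measures (Shepp, 1965), Nummelin's splitting as used by Bally and Caramellino (2016), and an argument of Cohen et al. (2015) on leverage scores under uniform sampling. The threshold in Appendix C is the one familiar from sparse denoising (Donoho and Johnstone, 1994).

## 4 Lower Bound

### 4.1 White Noise

**Theorem 2 (lower bound on the loss).** *Let $\mu$ be gapless and $\varepsilon>0$. There is $\theta_0=\theta_0(\mu,\varepsilon)>0$ such that, for all positive integers with $S/K\le\theta_0$,*
$$\mathcal L_\mu(S,K)\ge1-(1+\varepsilon)\,G_\mu\Big((1+\varepsilon)\frac SK\Big).$$

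The finite-alphabet example shows that some assumption on $\mu$ is needed. We begin with two consequences of time invariance.

**Lemma 1.** *For fixed $A,B$, the recall $\mathbb E(\mathbb E[u_{-k}\mid x_0])^2$ is nonincreasing in $k$.*

**Proof.** The state $x_0$ is a function of $(x_{-1},u_0)$. The input $u_0$ is independent of $(u_{-k-1},x_{-1})$, and this pair has the law of $(u_{-k},x_0)$. ∎

The second says that the state cannot distinguish an impulse from a smeared version of it.

**Lemma 2.** *For every $n\ge1$ there is a real sequence $\kappa$, supported on $|d|<n$, whose Fourier transform takes values in $[0,1]$, and such that*
$$\|\kappa\|_\infty\le\frac Sn,\qquad\|\kappa\|_2^2\le\frac Sn,\qquad v_k=\sum_d\kappa_dv_{k+d}\quad\text{for all }k\ge n.$$

**Proof.** Let $P$ be the orthogonal projection onto the row space of the matrix $(v_0,\dots,v_{n-1})$. Then $v_i=\sum_jP_{ij}v_j$. Multiplying by $A^{k-i}$ and averaging over $i$ gives the identity, with $\kappa_d=\frac1n\sum_{j-i=d}P_{ij}$. Each value of the Fourier transform of $\kappa$ is a Rayleigh quotient of $P$, so it lies in $[0,1]$. The mean of this transform is $\kappa_0=\operatorname{tr}P/n\le S/n$, which gives both norm bounds. ∎

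**Outline of the proof of Theorem 2** (full proof in Appendix A). By Lemma 2, adding $t$ to the input at lag $k$ has the same effect as adding about $t\kappa_{j-k}$ to every other input. Translating those inputs may be easy to detect, for instance when $\mu$ has atoms. We therefore move their means by exponential tilting, which produces an almost Gaussian likelihood ratio with signal-to-noise ratio about $\|\kappa\|_2^2$.

Tilting reproduces the desired state only approximately, and an arbitrary readout could detect the difference. We cancel the error *exactly* by translating a sparse random set of inputs drawn from a smooth component of $\mu$. Time invariance shows that this correction is cheap, whatever the conditioning of the recurrence.

### 4.2 Autoregressive Autocorrelation

**Corollary 1.** *Let $u_n=\rho u_{n-1}+\sqrt{1-\rho^2}\,\xi_n$, where $0\le\rho<1$ and the $\xi_n$ are i.i.d. with a gapless law $\mu$ satisfying (2). As $S/K\to0$, every recurrence and every readout have loss at least*
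$$1-(1+o(1))\frac{1+\rho}{1-\rho}\,\frac{S+1}{K}.$$

**Proof.** The pair $(x_n,u_n)$ is a stable recurrence of order $S+1$ driven by $\xi$. By the triangle inequality and Lemma 1,
$$\big\|\mathbb E[u_{-K}\mid x_0,u_0]\big\|_{L^2}\le\sqrt{1-\rho^2}\sum_{i\ge0}\rho^i\sqrt{F_\mu(S+1,K)}.$$
Square this and apply Theorem 1(i). ∎

## 5 Upper Bound

### 5.1 Parameterization of the Filter

To reach $G_\mu$, we want the contribution of the other lags to be Gaussian. The filter should thus have one peak at lag $K$ and many very small coefficients. We use equally damped poles on a regular grid, as François et al. do, but we double the spacing and scatter the retained frequencies.

Let $\mathcal E\subset(-\pi,\pi)$ be a symmetric finite union of intervals, and let $\chi_j=\frac1{2\pi}\int_{\mathcal E}e^{ij\omega}d\omega$. For $\alpha>0$ and $N=K+\lceil\sqrt K\rceil$, set
$$a_m=e^{(-\alpha+2\pi im)/N},\qquad b_m=\frac{a_m^{-K}}N,\qquad c_k=\sum_{m:\,2\pi m/N\in\mathcal E}b_ma_m^k\quad(k\ge0), \tag{3}$$
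and $c_k=0$ for $k<0$. The poles are closed under conjugation. So $\sum_kc_ku_{-k}$ is a linear readout of a real recurrence of order $(\chi_0+o(1))K$.

**Lemma 3.** *We have $\limsup_{K\to\infty}\sum_{j\in\mathbb Z}|c_{K+j}-\chi_j|^2\le1/(2\sinh\alpha)$.*

**Lemma 4.** *For each $\theta\in(0,1)$ there is a sequence of such sets $\mathcal E$ along which $\chi_0<\theta$, $\chi_0\to\theta$ and $\sup_{j\ne0}|\chi_j|\to0$.*

Both lemmas are proved in Appendix B.

**Theorem 3 (upper bound on the loss).** *Let $\mu$ have mean $0$ and variance $1$, and let $S,K\to\infty$ with $S/K\to\theta\in(0,1)$. Then*
$$\limsup\mathcal L_\mu(S,K)\le1-G_\mu\Big(\frac\theta{1-\theta}\Big).$$

**Proof.** Fix a bounded Lipschitz function $\varphi$ and a set $\mathcal E$ with $\chi_0<\theta$. The filter (3) eventually uses at most $S$ states. Apply $\varphi$ to its output, and let $K$ and then $\alpha$ tend to infinity. Lemma 3 gives
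$$\limsup\mathcal L_\mu(S,K)\le\mathbb E\Big(u_0-\varphi\Big(\chi_0u_0+\sum_{j\ne0}\chi_ju_{-j}\Big)\Big)^2.$$
By Parseval's identity, $\sum_{j\neq0}\chi_j^2=\chi_0-\chi_0^2$. Along the sets of Lemma 4, Lindeberg's theorem shows that the right side tends to $\mathbb E(u-\varphi(\theta u+\sqrt{\theta-\theta^2}\,g))^2$. Bounded Lipschitz functions are dense in $L^2$, so taking the infimum over $\varphi$ concludes the proof. ∎

**Remark.** Without $\varphi$, the loss of these filters tends to $1-\theta$, the lower bound for linear readouts. Yet their peak has a width of one lag at half height. Asymptotic optimality therefore does not force a width of $K/S$. It forces the ratio between the energy of the peak and that of the other coefficients.

### 5.2 Performance in the Autocorrelated Case

Let $\mathcal E$ increase to $(-\pi\theta,\pi\theta)$ in Lemma 3. For the inputs of Corollary 1, whose spectral density is bounded, the recall of the linear filter tends to
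$$\frac1{2\pi}\int_{-\pi\theta}^{\pi\theta}\frac{1-\rho^2}{|1-\rho e^{-i\omega}|^2}\,d\omega\sim\frac{1+\rho}{1-\rho}\,\theta\qquad(\theta\to0).$$
The constant in Corollary 1 is thus sharp.

### 5.3 Light and Heavy Tails

It remains to evaluate the scalar channel, which is done in Appendix C.

**Proposition 1.** *As $s\to0$, we have $G_\mu(s)\sim s$ if and only if (2) holds. Under the tail assumption of Theorem 1(ii),*
$$G_\mu(s)\sim\frac{c_\mu\beta}{\beta-2}\Big(\frac s{\beta\log(1/s)}\Big)^{\beta/2-1}.$$

**Proof of Theorem 1.** For small $\theta$, Theorems 2 and 3 place the lower and upper limits of $F_\mu(S,K)$ between $G_\mu(\theta)$ and $(1+\varepsilon)G_\mu((1+2\varepsilon)\theta)$. Proposition 1 then gives (ii) and the sufficiency of (2). With Theorem 2 it also gives the uniform bound. Conversely, $F_\mu\simeq\theta$ forces $\theta/(1+\theta)\le G_\mu(\theta)\le(1+o(1))\theta$, and hence (2). ∎

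## 6 Conclusion

For gapless inputs with a finite fourth moment, the ratio $S/K$ is a limit of the recurrence itself. At long range, a nonlinear readout gains at leading order only through rare inputs of size about $\sqrt{(K/S)\log(K/S)}$ or more, and one scalar nonlinearity captures that gain. We have not determined the optimal loss at a fixed ratio $S/K$. We also do not know whether "gapless" can be weakened to "not singular".

## Appendix A. Lower Bound

Fix a gapless $\mu$ and $\varepsilon\in(0,1/20]$, and set
$$\theta=S/K,\qquad\ell=\log(1/\theta),\qquad s=(1+6\varepsilon)\theta,\qquad T=\ell^2/\sqrt\theta .$$
We prove that $F_\mu(S,K)\le(1+o(1))G_\mu(s)$, which implies Theorem 2.

All limits are taken as $\theta\to0$, which forces $K\to\infty$. They are uniform in $S,K,A,B$, and constants may depend on $\mu$ and $\varepsilon$. A quantity is *negligible* if it is $O(\theta^m)$ for every $m$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. We write $\|\cdot\|$ for the Euclidean norm and $Vz=\sum_jz_jv_j$.

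If $X_j$ are independent random vectors with $\|X_j\|\le d_j$, then w.o.p.
$$\Big\|\sum_j(X_j-\mathbb EX_j)\Big\|\le2\ell\Big(\sum_jd_j^2\Big)^{1/2}. \tag{4}$$
Indeed, the left side has mean at most $(\sum d_j^2)^{1/2}$, and the bounded differences inequality bounds the failure probability by $e^{-\ell^2/2}$.

### A.1 Splitting the input law

Choose an interval $I$ as in the definition of gapless, and let $\nu=\mu(\cdot\mid I)$ have variance $\sigma^2$. We can arrange that $\mu(I)\ge1-\varepsilon/2$ and $\sigma^2\ge1-\varepsilon$. Let $f$ be the affine image on $I$ of the density proportional to $e^{-1/(1-z^2)}$ on $(-1,1)$. Put $p=\theta^{1/4}$. For small $\theta$ we have $pf\le\frac\varepsilon2\nu$, so
$$\mu=(1-\varepsilon)\nu+pf+(\varepsilon-p)\nu'$$
for some probability measure $\nu'$.

Given a target lag $k$, we generate the input at each lag of $[0,3K]\setminus\{k\}$ by first choosing one of these three components independently. Let $M$ be the set of lags that use $\nu$, and $\Omega$ the set of those that use $f$. All remaining lags other than $k$ are called *frozen*.

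Small translations of the inputs in $\Omega$ are hard to detect, in any dimension.

**Lemma 5.** *Let $h$ be a vector with $\|h\|\le\theta^{1/9}$. Under each of the densities $\prod_jf(z_j)$ and $\prod_jf(z_j-h_j)$, w.o.p. both densities are positive and the logarithm of their ratio is at most $\theta^{-1/20}\|h\|$ in absolute value.*

**Proof.** Replacing $h$ by $-h$ exchanges the two cases, so let the $z_j$ have density $f$. Let $d(z)$ be the distance to the endpoints of $I$, and let $\psi=\log f$. Then $|\psi'|\le Cd^{-2}$ and $|\psi''|\le Cd^{-3}$. Moreover $\mathbb E\psi'(z_j)=0$, and $1/d(z_j)$ has all moments.

For $m\ge2$, the probability that $|h_j|>d(z_j)/2$ for some $j$ is at most $C_m\sum|h_j|^m\le C_m\|h\|^m$. It is therefore negligible. Outside this event the log-ratio is
$$-\sum_jh_j\psi'(z_j)+O\Big(\sum_jh_j^2\,d(z_j)^{-3}\Big).$$
The first sum has $L^m$ norm at most $C_m\|h\|$ by the Marcinkiewicz–Zygmund inequality. The second has $L^m$ norm at most $C_m\|h\|^2$ by the triangle inequality. Markov's inequality concludes the proof, since $m$ is arbitrary. ∎

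### A.2 Representing the target lag

**Lemma 6.** *There is a deterministic $k\le K$ such that, w.o.p. over $(M,\Omega)$, there exist $w\in\mathbb R^M$ and vectors $\zeta_*,\zeta_j\in\mathbb R^\Omega$ with the following properties.*

1. *$\|w\|^2/\sigma^2\le(1+5\varepsilon)\theta$ and $\|w\|_\infty=O(\theta)$.*
2. *$v_j=V\zeta_j$ and $\|\zeta_j\|\le\theta^{1/4}$ whenever $w_j\ne0$.*
3. *$v_k=Vw+V\zeta_*$ and $\|\zeta_*\|=O(\theta^{5/8})$.*

**Proof.** Until $k$ is chosen, let $\Omega$ contain each lag of $[0,3K]$ independently with probability $p$. Let $n_0=\lceil\varepsilon K\rceil$, and let $J$ be the set of integers in $[n_0,2K]$. Call $j\in J$ *good* if $v_j=V\zeta_j$ for some $\zeta_j\in\mathbb R^\Omega$ with $\|\zeta_j\|\le\theta^{1/4}$, and *bad* otherwise.

*Step 1: each $j\in J$ is good w.o.p.* Fix an integer $m\geq1$, and let $\Omega'$ contain each lag of $[0,n_0)$ independently with probability $p/m$. For $i<n_0$, let $P$ be the projection onto the row space of $(v_l)_{l\in\Omega'\cup\{i\}}$, and let $\tau_i=P_{ii}$. This number does not depend on whether $i\in\Omega'$. Hence
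$$\frac pm\sum_{i<n_0}\mathbb E\tau_i=\mathbb E\sum_{i\in\Omega'}\tau_i\le S.$$
So some $i$ has $\mathbb E\tau_i\le m\theta^{3/4}/\varepsilon$. For this $i$, we have $\tau_i\le\sqrt\theta/2$ except with probability at most $2m\theta^{1/4}/\varepsilon$. In that case
$$v_i=\sum_{l\in\Omega'\setminus\{i\}}\frac{P_{il}}{1-\tau_i}v_l,$$
and the coefficients have squared norm $\tau_i/(1-\tau_i)\le\sqrt\theta$.

Multiplying by $A^{j-i}$ gives the same representation of $v_j$ on the set $\Omega'+j-i\subset[0,3K]$. We can couple $\Omega$ so that it contains $m$ independent copies of this set. Thus $j$ is bad with probability at most $(2m\theta^{1/4}/\varepsilon)^m$, for every $m$.

*Step 2: avoiding the bad lags.* A union bound over $J$ is not available, since $K$ may be arbitrarily large in terms of $\theta$. We count dimensions instead.

Take $\kappa$ from Lemma 2 with $n=\lfloor(1-2\varepsilon)K\rfloor$. For $(1-\varepsilon)K\le k\le K$, the vector $r^{(k)}_j=1_{j=k}-\kappa_{j-k}$ lies in $\mathcal N=\{z\in\mathbb R^J:Vz=0\}$. Let $\mathcal N_0\subset\mathcal N$ be the subspace of vectors that vanish on the set $\mathcal B$ of bad lags. Its codimension is at most $|\mathcal B|$.

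Since the Fourier transform of $\kappa$ lies in $[0,1]$, we have $\sum_k\langle r^{(k)},e\rangle^2\le\|e\|^2$ for every $e$. Summing over an orthonormal basis of $\mathcal N\ominus\mathcal N_0$ gives
$$\sum_k\operatorname{dist}(r^{(k)},\mathcal N_0)^2\le|\mathcal B|.$$
There are at least $\varepsilon K$ terms, and $\mathbb E|\mathcal B|/K$ is negligible by Step 1. Fix the $k$ whose term has the smallest expectation. W.o.p. there is then $r\in\mathcal N_0$ with $\|r-r^{(k)}\|\le\theta^2$. This remains true conditionally on $k\notin\Omega$, which gives $\Omega$ the law specified in Section A.1.

We have $r_k=1+O(\theta)$. Put $\bar w_j=-r_j/r_k$ for $j\ne k$, and $\bar w_k=0$. Then $\bar w$ depends only on $\Omega$, is supported on good lags, and satisfies
$$v_k=V\bar w,\qquad\|\bar w\|^2\le\frac{(1+o(1))\theta}{1-2\varepsilon},\qquad\|\bar w\|_\infty=O(\theta).$$
Since $\sum\kappa_d^4=O(\theta^3)$, Eq. (4) gives $\sum_{j\in\Omega}\kappa_{j-k}^2=O(p\theta+\ell\theta^{3/2})$ w.o.p. Hence $\|\bar w1_\Omega\|=O(\theta^{5/8})$.

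*Step 3: restricting to $M$.* Given $\Omega$, each lag of $[0,3K]$ outside $\Omega\cup\{k\}$ belongs to $M$ independently with probability $p_1=(1-\varepsilon)/(1-p)$. Set
$$w=\frac{\bar w1_M}{p_1},\qquad\zeta_*=\bar w1_\Omega+\sum_{j\notin\Omega,\ \bar w_j\neq0}(\bar w_j-w_j)\zeta_j .$$
Property 2, the bound on $\|w\|_\infty$ and the identity in property 3 hold by construction. Given $\Omega$, the last sum has independent centered terms, so by Eq. (4) its norm is $O(\ell\theta^{3/4})$ w.o.p. This proves property 3.

Eq. (4) also gives $\|w\|^2\le\|\bar w\|^2/p_1+O(\ell\theta^{3/2})$ w.o.p. Property 1 follows, because $(1-2\varepsilon)(1-\varepsilon)^2>1-4\varepsilon\ge1/(1+5\varepsilon)$. ∎

### A.3 An almost Gaussian experiment

By Lemma 1, it suffices to bound the recall of $u=u_{-k}$. We reveal $M$, $\Omega$ and the frozen inputs to the readout. This can only increase the recall, and these variables are independent of $u$. The conditional recall is at most $1$, so the failure event of Lemma 6 contributes a negligible amount. From now on, $M,\Omega,w,\zeta$ are fixed as in that lemma.

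Let $q$ be the quantile function of $\nu$ minus its mean. It is Lipschitz on $[0,1]$, because $\nu$ dominates a multiple of Lebesgue measure on $I$. Let $P_0$ be the joint law of the following independent variables:

- $U_j$, uniform on $[0,1]$, for $j\in M$;
- $z_j$, with density $f$, for $j\in\Omega$;
- an auxiliary variable $W\sim\mathcal N(0,s_1)$, where $s_1=s-\|w\|^2/\sigma^2\ge\varepsilon\theta$.

Define
$$\Phi=\sum_{j\in M}q(U_j)v_j+Vz,\qquad Y=\frac1{\sigma^2}\sum_{j\in M}w_jq(U_j)+W.$$
Up to a known vector, the state given $u=t$ has the law of $\Phi+tv_k$ under $P_0$.

Let $P_t=e^{tY-\Lambda(t)}P_0$ be the tilted probability measure, which is again a product measure. We have $\Lambda(0)=\Lambda'(0)=0$ and $\Lambda''(0)=s$. Since $q$ is bounded, $\Lambda'''=O(\sum|w_j|^3)=O(\theta^2)$ on $\mathbb R$. Therefore
$$\Lambda(t)=st^2/2+O(\theta^2|t|^3). \tag{5}$$

**Lemma 7.** *Let $\delta=\theta^{11/20}$. For $|t|\le T$ there is a probability measure $Q_t$ under which $\Phi$ has the $P_0$-law of $\Phi+tv_k$. Uniformly in $t$, it is within negligible total variation of a measure*
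$$1_{|Y|\le2sT}\;e^{tY-st^2/2+e_t}\,P_0,$$
*where $e_t$ is a jointly measurable function with $|e_t|\le\delta|t|$.*

**Proof.** Under $P_t$, the variable $U_j$ has density proportional to $e^{\lambda_jq}$, where $\lambda_j=tw_j/\sigma^2=o(1)$. Its distribution function $H_j$ is uniformly within $O(|\lambda_j|)$ of the identity, and $H_j(U_j)$ is uniform. So $D_j=q(U_j)-q(H_j(U_j))$ satisfies
$$|D_j|=O(|tw_j|),\qquad\mathbb E_{P_t}D_j=tw_j+O(t^2w_j^2).$$
Define a function of $t$ and $U$ by
$$h=t\zeta_*+\sum_{j:\,w_j\ne0}(tw_j-D_j)\zeta_j,$$
and let $Q_t$ be the image of $P_t$ under $z\mapsto z+h$. Lemma 6 gives $Vh=tv_k-\sum D_jv_j$. Hence the law of $\Phi$ under $Q_t$ is the law under $P_t$ of
$$\sum_{j\in M}q(H_j(U_j))v_j+Vz+tv_k .$$
This proves the first claim.

The vector $U$ has the same law under $P_t$ and $Q_t$. By Eq. (4), w.o.p.
$$\|h\|=O\big(\theta^{5/8}|t|+\ell\theta^{3/4}|t|+\theta^{5/4}t^2\big)=O(\theta^{5/8}|t|),$$
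and in particular $\|h\|\le\theta^{1/9}$. Apply Lemma 5 conditionally on $U$. The event that the two conditional densities of $z$ are positive, with log-ratio at most $\delta|t|/2$ in absolute value, holds w.o.p. under both measures.

Let $\tilde Q_t$ equal $Q_t$ on this event and $P_t$ outside it. It is negligibly close to $Q_t$. By Eq. (5), it has density $e^{tY-st^2/2+e_t}$ with respect to $P_0$, with $|e_t|\le\delta|t|$.

Finally, $\delta T\to0$, so $\tilde Q_t\le2P_t$. Under $P_t$, Eq. (4) and the Gaussian tail of $W$ give $Y=st+O(\ell\sqrt\theta)$ w.o.p. Thus $\tilde Q_t(|Y|>2sT)$ is negligible. ∎

**Lemma 8.** *Uniformly on $[-2sT,2sT]$, the density of $Y$ under $P_0$ is $1+o(1)$ times the density of $\mathcal N(0,s)$.*

**Proof.** Let $|t|\le2T$. Under $P_t$, the variable $(Y-st)/\sqrt s$ has mean $o(1)$ and variance $1+o(1)$, by the bound on $\Lambda'''$. Up to its mean, it is a sum of independent centered terms of size $O(\sqrt\theta)$ and an independent centered Gaussian of variance $s_1/s\ge\varepsilon/2$.

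Along any subsequence where $s_1/s$ converges, Lindeberg's theorem shows that the non-Gaussian part converges in law to a Gaussian, possibly degenerate. Convolving with the Gaussian part shows that the density at $0$ tends to $(2\pi)^{-1/2}$. As this holds along arbitrary sequences of parameters, it holds uniformly.

The $P_0$-density of $Y$ at $st$ is $e^{-st^2+\Lambda(t)}$ times its $P_t$-density. By Eq. (5) and $\theta^2T^3\to0$, this factor is $(1+o(1))e^{-st^2/2}$. ∎

### A.4 Proof of Theorem 2

*Step 1: reduction to the scalar channel.* The recall is the supremum over $\varphi$ of $\mathbb E[2u\varphi-\varphi^2]$. On $\{|u|>T\}$, we bound the integrand by $u^2$. On $\{|u|\le T\}$, clipping $\varphi$ to $[-T,T]$ can only increase the integrand, which is then at most $3T^2$ in absolute value. Define
$$Z_i(y)=\int_{|t|\le T}t^ie^{ty-st^2/2}\mu(dt),\qquad\tilde Z_i=\int_{|t|\le T}t^ie^{tY-st^2/2+e_t}\mu(dt).$$
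By Lemma 7 and pointwise maximization in $\varphi$, the recall is at most
$$\mathbb E[u^2;|u|>T]+\int_{|Y|\le2sT}\frac{\tilde Z_1^2}{\tilde Z_0}\,dP_0+o(\theta). \tag{6}$$
On $\{|Y|\le2sT\}$ we have $Z_0(Y)\ge1/2$, since $sT\to0$. We also have
$$\tilde Z_0\ge(1-o(1))Z_0(Y),\qquad|\tilde Z_1-Z_1(Y)|\le2\delta Z_2(Y).$$
For every $t$, the quantity $t(e^{ty}-1)$ is zero or has the sign of $y$. Hence $|Z_2(y)-Z_2(0)|\le T|Z_1(y)-Z_1(0)|$. Moreover $Z_2(0)\le1$ and, since $\mu$ is centered and $sT^2\ge1$,
$$|Z_1(0)|\le\mathbb E\big[|u|\min(1,su^2)\big]\le\sqrt s.$$
It follows that $Z_2\le2\ell^2+T|Z_1|$. Since $\delta T\to0$ and $\delta\ell^2=o(\sqrt\theta)$,
$$|\tilde Z_1|\le(1+o(1))|Z_1(Y)|+o(\sqrt\theta).$$

Let $Y'=su+\sqrt s\,g$ and $m=Z_1/Z_0$, so that $m(Y')$ is the conditional mean of $u$ given $Y'$ and $\{|u|\le T\}$. By the estimates above and Lemma 8, the quantity (6) is at most $(1+o(1))G^T+o(\theta)$, where
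$$G^T=\mathbb E[u^2;|u|>T]+\mathbb E[m(Y')^2;|u|\le T]=1-\mathbb E[(u-m(Y'))^2;|u|\le T].$$

*Step 2: removing the truncation.* Let $E=\{|Y'|>sT/2\}$. Estimate $u$ by $m(Y')$ outside $E$, and by $Y'/s$ on $E$. The event $\{|g|>\ell\}$ is independent of $u$ and contributes a negligible risk. When $|g|\le\ell$, we have $|u|\le T$ outside $E$, and $u\operatorname{sign}(Y')\ge T/4$ on $E$. Up to negligible terms, we therefore have
$$1-G_\mu(s)\le1-G^T+\frac{\ell^2}s\mathbb P(E)$$
and
$$\frac T4\mathbb P(E)\le\mathbb E[u\operatorname{sign}(Y')1_E]\le\sqrt{G_\mu(s)\mathbb P(E)}\le\frac T8\mathbb P(E)+\frac{2G_\mu(s)}T.$$
The second line gives $\mathbb P(E)\le16G_\mu(s)/T^2$, up to a negligible term. The first then gives $G^T\le(1+16/\ell^2)G_\mu(s)+o(\theta)$. Since $G_\mu(s)\ge s/(1+s)$, the recall is at most $(1+o(1))G_\mu(s)$. ∎

## Appendix B. Upper Bound

**Proof of Lemma 3.** For $j\ge-K$ we have $c_{K+j}=e^{-\alpha j/N}\chi^N_j$, where
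$$\chi^N_j=\frac1N\sum_{m:\,2\pi m/N\in\mathcal E}e^{2\pi imj/N}.$$
This sequence is $N$-periodic and converges pointwise to $\chi$. Its energy over one period is $\chi_0^N\le1$, which tends to $\chi_0=\|\chi\|^2$. Its restriction to $(-N/2,N/2]$ therefore converges to $\chi$ in $\ell^2$. The same holds after multiplication by $e^{-\alpha j/N}$, which is bounded there and tends to $1$ pointwise.

If $-K\le j\le-N/2$, then $j+N\in[\sqrt K,N/2]$, so these indices carry vanishing energy. The indices $j>N/2$ carry energy at most $\sum_{m\ge1}e^{-\alpha(2m-1)}=1/(2\sinh\alpha)$. ∎

**Proof of Lemma 4.** Divide $(0,\pi)$ into $R$ equal intervals. Keep each one, together with its mirror image, independently with probability $\theta-2R^{-1/4}$. Then $\mathbb E\chi_j=(\theta-2R^{-1/4})1_{j=0}$, and $\chi_j$ is a sum of $R$ independent terms of range at most $1/R$.

By Hoeffding's inequality, with probability tending to $1$ we have $|\chi_j-\mathbb E\chi_j|\le R^{-1/4}$ for all $|j|\le R^2$. For $|j|>R^2$, direct integration gives $|\chi_j|\le2R/(\pi|j|)\le1/R$. Let $R\to\infty$. ∎

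## Appendix C. Proof of Proposition 1

Let $y=\sqrt s\,u+g$ and $L=\log(1/s)$. Write $\Pi$ for conditional expectation given $y$ and $\|\cdot\|$ for the $L^2$ norm, so that $G_\mu(s)=\|\Pi u\|^2$. Put
$$\tau(a)=\mathbb E[u^2;\,su^2>aL].$$

**Moderate inputs.** The density of $y$ with respect to $\mathcal N(0,1)$ is $\int e^{\sqrt s\,ty-st^2/2}\mu(dt)$, which is at least $e^{-s/2}$ by Jensen's inequality. Hence, for a bounded, compactly supported $\psi$ and an independent copy $u'$ of $u$,
$$\|\Pi\psi(u)\|^2\le e^{s/2}\,\mathbb E[\psi(u)\psi(u')e^{suu'}].$$
Suppose that $\mathbb E|u|^{2+\gamma}<\infty$ for some $\gamma\in(0,1]$. Take $\psi(u)=u1\{su^2\le a_0L\}$ with $a_0=\gamma/2$. Using $|e^z-1-z|\le|z|^{1+\gamma}e^{|z|}$ and $(\mathbb E\psi(u))^2\le s/(a_0L)$, we obtain
$$\|\Pi\psi(u)\|^2\le e^{s/2}\Big(\frac s{a_0L}+s+O(s^{1+\gamma/2})\Big)=(1+o(1))s. \tag{7}$$

**Sufficiency of (2).** Condition (2) implies $\mathbb E|u|^3<\infty$ and $\mathbb E[u^2;|u|>t]=o(t^{-2}\log t)$. So $\tau(1/2)=o(s)$. Eq. (7) with $\gamma=1$ and the triangle inequality give $G_\mu(s)\le(1+o(1))s$. The bound $G_\mu(s)\ge s/(1+s)$ matches it.

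**Necessity of (2).** Suppose that $G_\mu(s)\sim s$. The best linear estimator $\hat u=\sqrt s\,y/(1+s)$ then satisfies $\|\Pi u-\hat u\|^2=o(s)$. Let $E=\{|y|>8\sqrt L\}$. On $E\cap\{|g|\le4\sqrt L\}$ and for $s\le1/4$, we have $(u-\hat u)\operatorname{sign}(y)\ge2\sqrt{L/s}$. Since $\mathbb P(|g|>4\sqrt L)\le2s^8$,
$$2\sqrt{L/s}\;\mathbb P(E)-O(s^4)\le\mathbb E[(u-\hat u)\operatorname{sign}(y)1_E]\le o(\sqrt s)\sqrt{\mathbb P(E)}.$$
Thus $\mathbb P(E)=o(s^2/L)$. On the other hand, $\mathbb P(E)\ge\frac12\mathbb P(|u|>t)$ for $t=8\sqrt{L/s}$, and $s^2/L$ has the order of $t^{-4}\log t$. This proves (2).

**Power-law tails.** Integrating the tail gives, for each fixed $a>0$,
$$\tau(a)\sim\frac{c_\mu\beta}{\beta-2}\Big(\frac s{aL}\Big)^{\beta/2-1}.$$
We must show that $G_\mu(s)\sim\tau(\beta)$.

*Bound from above.* Fix $0<\gamma<\min(1,\beta-2)$ and $a_0=\gamma/2<a<a'<\beta$. Split $u$ according to the three events
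$$\{su^2\le a_0L\},\qquad D=\{a_0L<su^2\le aL\},\qquad\{su^2>aL\}.$$
After applying $\Pi$, the first part has squared norm $O(s)=o(\tau(\beta))$ by Eq. (7). The third has squared norm at most $\tau(a)$.

For the second, $\mathbb P(D)=O(s^{\beta/2})$, and Bayes' formula gives $\Pi1_D\le\mathbb P(D)e^{(s+y^2)/2}$. Given $D$, we have $y^2\le a'L$ except with probability polynomially small in $s$. When $y^2\le a'L$, we get $\Pi1_D=O(s^{(\beta-a')/2})$. So for some $\eta>0$,
$$\|\Pi(u1_D)\|^2\le\frac{aL}s\,\mathbb E[1_D\,\Pi1_D]=O(Ls^{\beta/2-1+\eta})=o(\tau(\beta)).$$
Hence $G_\mu(s)\le(1+o(1))\tau(a)$, and we let $a$ increase to $\beta$.

*Bound from below.* Fix $\beta<a<a'$. The estimator $(y/\sqrt s)1\{y^2>aL\}$ shows that
$$G_\mu(s)\ge\mathbb E[u^2;y^2>aL]-\frac1s\mathbb E[g^2;y^2>aL].$$
The first term is at least $(1-o(1))\tau(a')$. Choose $\eta>0$ with $\sqrt a-\sqrt\eta>\sqrt\beta$. The subtracted term is at most
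$$\frac1s\mathbb P(su^2>\eta L)+\frac1s\mathbb E\big[g^2;|g|>(\sqrt a-\sqrt\eta)\sqrt L\big]\le\frac{\tau(\eta)}{\eta L}+s^{(\sqrt a-\sqrt\eta)^2/2-1+o(1)},$$
which is $o(\tau(\beta))$. Letting $a'$ decrease to $\beta$ completes the proof. ∎
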